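# THE CQ ALGORITHM AND AN INERTIAL METHOD DEBLUR LARGE IMAGES WITH RANDOM BLACK PIXELS AT STRETCHED-EXPONENTIAL RATES

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Box-constrained deblurring is a standard test for split feasibility algorithms, but general convergence theory gives no rate for the restoration error that is uniform in the image size. We obtain such rates for periodic convolution with any nonnegative, finitely supported kernel. The image is arbitrary, except that it is black on an independently sampled set of pixels of density $p>0$. However small $p$ is, the constraint removes the instability caused by zeros of the transfer function. For exact data, the mean squared error of the CQ algorithm decays stretched-exponentially, down to a term exponentially small in the side length. Suppose in addition that the pixels are independent, the gray levels are uniform, the iteration starts at zero, and the side length exceeds a fixed multiple of the iteration number $k$. For the $9\times9$ Gaussian blur with standard deviation $4$, the signal-to-noise ratio of the CQ algorithm with unit step is then of exact order $k^{1/3}$ decibels. A restarted inertial method attains at least order $k^{1/2}$. Without black pixels, both methods attain only $O(\log k)$. For symmetric planar kernels with nondegenerate zero curves, we determine the exact CQ exponent in this model from the geometry of those curves.

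**KEYWORDS:** Split feasibility problem; CQ algorithm; Inertial method; Image restoration; Error bound

## 1. Introduction

Consider a bounded linear operator $F:H_1\to H_2$ between real Hilbert spaces, and nonempty closed convex sets $C\subseteq H_1$ and $Q\subseteq H_2$. The split feasibility problem of Censor and Elfving [1] reads
$$\text{find } x^*\in C \text{ with } Fx^*\in Q. \tag{SFP}$$
In image restoration, $F$ is a blur, $C$ is the box of admissible gray levels, and $Q=\{y\}$ consists of the observed image. Byrne's CQ algorithm [2] then becomes the projected Landweber iteration
$$x^{k+1}=P_C\big(x^k-\gamma_kF^*(Fx^k-y)\big). \tag{CQ}$$

López et al. [3] chose $\gamma_k$ self-adaptively. Tran and Nguyen [4] added two inertial terms, a relaxation, and a vanishing term involving a strongly monotone operator $A$. Their method has the form
$$\begin{cases} w^k=(I-\alpha_kA)x^k+\theta_k(x^k-x^{k-1})+\delta_k(x^{k-1}-x^{k-2}),\\ x^{k+1}=w^k-\lambda_k(w^k-P_Cw^k)-\gamma_kF^*(Fw^k-y).\end{cases} \tag{1}$$
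They compare it numerically with (CQ) through the signal-to-noise ratio (SNR), using the $9\times 9$ Gaussian blur with standard deviation $4$. This experiment raises two questions that a convergence theorem does not answer. How fast does the SNR grow on a large image? Can inertia change its order of growth?

The transfer function of this blur has zeros, so the problem becomes ill-posed as the image grows. The general Hilbert space theory of (CQ) gives weak convergence [5], [6]. The inertial method FISTA can also fail to converge in norm [7], although it does converge in norm for affinely constrained least squares [8]. For a fixed image size, Hoffman's bound [9] gives linear convergence, which restarting can accelerate [10], but the constant depends on the size. Nonnegativity is known to improve recovery for nearly black or sparse objects [11], [12] and for suitable random measurement matrices [13]. In our problem the operator is a fixed convolution, and only a small fraction of the image need be black.

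In this article we assume that the image vanishes on a random set of pixels of density $p>0$. For periodic convolution with a nonnegative, finitely supported kernel on a grid of side $N$, we prove the following.

- The constrained problem is Lipschitz stable in mean square under uniformly bounded data errors, up to a term $\exp(-cN)$ (Theorem 3.1).
- For exact data, and up to the same term, the errors of (CQ) and of a restarted inertial method decay stretched-exponentially. The constants do not depend on $N$ (Theorem 3.2).
- For large images with independent pixels and uniform gray levels, the bound for (CQ), with a constant step in $(0,1]$ and zero starting point, is essentially sharp. It gives the order of the SNR up to a factor $\log k$ whenever the transfer function has a zero. It gives the exact order for two classes of planar kernels, one of which contains the kernel of [4] (Theorem 3.3 and Proposition 3.3).

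The main step is a local uniqueness lemma, proved by counting sign patterns (Lemma 3.1). The other ingredients are borrowed. The balance between the rarity of a trap and the slow decay inside it comes from random walks among obstacles [14]. We also use a Peierls counting argument, restarting [10], and the Stein–Tomas and Knapp arguments from Fourier restriction theory [15].

## 2. Preliminaries

Images are real functions on $\mathbb T_N=(\mathbb Z/N\mathbb Z)^d$, and $\|\cdot\|$ is the Euclidean norm. We rescale $[0,255]$ to $[0,1]$ and put $C=[0,1]^{\mathbb T_N}$. Distances between pixels are measured in the maximum norm, and $B_j=\{-j,\dots,j\}^d$.

A *kernel* is a function $\kappa:\mathbb Z^d\to[0,\infty)$ with sum $1$ and support in $B_r$, where $r\ge1$. We write $Fx=\kappa*x$ for periodic convolution, so $\|F\|=1$. The transfer function is $\hat\kappa(\xi)=\sum_n\kappa(n)\exp(-in\cdot\xi)$. The kernel is *singular* if $\hat\kappa$ has a real zero.

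The letters $c$ and $K$ denote positive constants that may change from line to line. They may depend on $d$, $\kappa$, $p$ and the fixed parameters of the algorithms. They never depend on $N$, $k$ or the image.

For integers $m,k\ge1$, define
$$\varphi(m)=\inf\Big\{\frac{\|\kappa*v\|^2}{\|v\|^2}: v:\mathbb Z^d\to\mathbb R,\ 0<|\operatorname{supp}v|\le m\Big\},\qquad \Lambda(k)=\min_{m\ge1}\big(m+k\varphi(m)\big).$$
The function $\varphi$ is nonincreasing and at most $1$. If $\kappa$ is singular, truncating a plane wave to large cubes shows that $\varphi(m)\to0$. Hence $\Lambda(k)=o(k)$ in that case.

**Lemma 2.1** (see [9]). Let $L$ be a linear map on a Euclidean space and let $S$ be a polyhedral cone. There is a constant $M$ such that $\operatorname{dist}(e,S\cap\ker L)\le M\|Le\|$ for all $e\in S$.

**Lemma 2.2** (see [16], [17]). Let $W$ be a space of real functions on a set of $D$ points, with $\dim W\le s$. There are at most $(D+1)^s$ distinct sets $\{e<0\}$ with $e\in W$.

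Put $t_0=t_1=1$ and $t_{i+1}=\frac12\big(1+\sqrt{1+4t_i^2}\big)$ for $i\ge1$. Then $t_i\ge(i+1)/2$.

**Lemma 2.3** (see [18, Section 4]). Let $x^*\in C$, $y=Fx^*$ and $z^{-1}=z^0\in C$. For $i\ge1$ set
$$w^i=z^{i-1}+\frac{t_{i-1}-1}{t_i}(z^{i-1}-z^{i-2}),\qquad z^i=P_C\big(w^i-F^*(Fw^i-y)\big).$$
Then $t_i^2\|Fz^i-y\|^2+\|t_iz^i-(t_i-1)z^{i-1}-x^*\|^2\le\|z^0-x^*\|^2$.

The point $z^i$ is a convex combination of $z^{i-1}$ and $t_iz^i-(t_i-1)z^{i-1}$. Lemma 2.3 and induction therefore give
$$\|Fz^i-y\|\le\frac{2}{i+1}\|z^0-x^*\|,\qquad \|z^i-x^*\|\le\|z^0-x^*\|. \tag{2}$$

**Lemma 2.4.** For every kernel there is $a>0$ such that
$$\varphi(m)\ge c\,m^{-2a}\quad\text{for all } m\ge1. \tag{3}$$
Whenever (3) holds, $\Lambda(k)\ge c\,k^{1/(2a+1)}$.

*Proof.* We first show that, for a nonzero trigonometric polynomial $P$, the set $\{|P|\le\lambda\}$ has measure at most $K\lambda^{1/a}$ for some $a>0$ and all $\lambda\in(0,1)$. After multiplication by a monomial, $P$ is a polynomial of some degree $\ell$ in $\exp(i\xi_d)$. Its leading coefficient $P_0$ is a nonzero trigonometric polynomial in the other variables.

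Where $|P_0|>\sqrt\lambda$, the inequality $|P|\le\lambda$ forces $\ell\ge1$ and places $\exp(i\xi_d)$ within $\lambda^{1/(2\ell)}$ of one of the $\ell$ roots. The set $\{|P_0|\le\sqrt\lambda\}$ is handled by induction on $d$.

Now let $|\operatorname{supp}v|\le m$. Then $|\hat v|^2\le m\|v\|^2$. For $\lambda=cm^{-a}$ with $c$ small, the set $\{|\hat\kappa|\le\lambda\}$ thus carries at most half of $\int|\hat v|^2$. Parseval's identity gives (3), and minimizing $m+ckm^{-2a}$ gives the last assertion. ∎

**Definition 2.1.** A kernel has *index* $a>0$ if (3) holds and, for every $m\ge1$, there is a real function $v$ supported in $[-Km,Km]^d$ with
$$|\operatorname{supp}v|\le Km,\qquad \|v\|_\infty\le1,\qquad \|v\|^2\ge cm,\qquad \|\kappa*v\|^2\le Km^{1-2a}. \tag{4}$$

## 3. Main results

### 3.1. Algorithm and convergence

We fix a kernel and work under the following conditions.

**Assumption 3.1.**

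**(C1)** The random set $Z\subseteq\mathbb T_N$ contains each pixel independently with probability $p\in(0,1)$.

**(C2)** The image $x^*\in C$ vanishes on $Z$, and $y=Fx^*$. The other values of $x^*$ and the starting point $x^0\in C$ are arbitrary and may depend on $Z$.

**(C3)** For a fixed $\varepsilon\in(0,1]$, the steps in (CQ) satisfy $\gamma_k\ge\varepsilon$ and $\gamma_k\|F^*(Fx^k-y)\|^2\le(2-\varepsilon)\|Fx^k-y\|^2$.

Besides (CQ), we study the following restarted form of FISTA.

**Algorithm 3.1. Initialization.** Take $a$ satisfying (3), and put $x^{-1}=x^0$. Divide the indices $0,1,2,\dots$ into consecutive blocks of lengths $\lceil j^a\rceil$, $j=1,2,\dots$. Start with $k=0$.

**Step 1.** If $k$ is the $i$-th index of its block, put $\theta_k=(t_{i-1}-1)/t_i$ and $w^k=x^k+\theta_k(x^k-x^{k-1})$.

**Step 2.** Put $x^{k+1}=P_C\big(w^k-F^*(Fw^k-y)\big)$. Increase $k$ by one and return to Step 1.

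**Remark 3.1.** Neither method is given $Z$ or $p$. Condition (C3) covers constant steps in $(0,2)$. It also covers the self-adaptive steps $\gamma_k=\rho_k\|Fx^k-y\|^2/\|F^*(Fx^k-y)\|^2$ with $\rho_k\in[\varepsilon,2-\varepsilon]$, where we take $\gamma_k=1$ if the residual vanishes.

Let $R\ge1$ be an integer, put $D=|B_{R+r}|$, and suppose $N>2(R+r)$. We call a pixel $n$ *rigid* if every real function $e$ on $n+B_{R+r}$ satisfying
$$\kappa*e=0\ \text{ on } n+B_R,\qquad e\ge0\ \text{ on } Z\cap(n+B_{R+r}) \tag{5}$$
has $e(n)=0$. Otherwise we call $n$ *loose*.

**Lemma 3.1.** If $R$ is large enough in terms of $d$, $r$ and $p$, each pixel is loose with probability at most $2D^{-3}$.

*Proof.* Take $n=0$. Let $W$ be the space of functions on $B_{R+r}$ with $\kappa*e=0$ on $B_R$. For $0\le j\le R-2r$, consider the shell $S_j=B_{j+2r}\setminus B_j$. Every $e\in W$ has the following two properties.

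(a) *If $e=0$ on $S_j$, then $e=0$ on $B_j$.* Indeed, $\kappa*(e\mathbf 1_{B_j})$ equals $\kappa*e=0$ on $B_{j+r}$ and vanishes elsewhere on $\mathbb Z^d$. A product of nonzero Laurent polynomials is nonzero, so $e\mathbf 1_{B_j}=0$.

(b) *We have $|\operatorname{supp}e\cap B_j|\le(4r+1)^d\,|\{e<0\}\cap B_{j+2r}|$.* To see this, let $n'\in B_j$ with $e(n')>0$, and choose $b$ with $\kappa(b)>0$. The sum $(\kappa*e)(n'+b)$ is zero and has a positive term. Since $\kappa\ge0$, the function $e$ is negative at some pixel within distance $2r$ of $n'$.

Fix $j$ and a set $E\subseteq S_j$ of size $s\ge1$. Consider the functions $e\in W$ with $\operatorname{supp}e\cap S_j\subseteq E$. By (a), their restrictions to $B_{j+2r}$ form a space of dimension at most $s$. By Lemma 2.2, as $E$ ranges over all sets of size $s$, these functions produce at most $D^s(D+1)^s\le D^{3s}$ sets $\{e<0\}\cap B_{j+2r}$. This family of sets does not depend on $Z$.

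A fixed set with at least $(7/p)s\log D$ elements avoids $Z$ with probability at most $D^{-7s}$. Hence, outside an event of probability at most
$$D\sum_{s\ge1}D^{3s-7s}\le2D^{-3},$$
every member of the family of at least this size meets $Z$, for all $j$ and $s$.

Assume that we are outside the exceptional event, and let $e$ satisfy (5). Put $\nu_j=|\operatorname{supp}e\cap B_j|$. The negative set of $e$ avoids $Z$, so (b) gives
$$\nu_j\le K_0(\log D)\,(\nu_{j+2r}-\nu_j),\qquad K_0=7(4r+1)^d/p.$$
When $\nu_{j+2r}=\nu_j$, this inequality follows from (a) instead.

If $e(0)\ne0$, then $\nu_0=1$, and iteration yields
$$D\ge\Big(1+\frac1{K_0\log D}\Big)^{\lfloor R/(2r)\rfloor}.$$
This is false for large $R$, because $D$ grows polynomially in $R$. Thus the origin is rigid. ∎

From now on, $R$ is fixed so large that Lemma 3.1 holds and $2\cdot6^{2d}/D\le1/2$. Join two loose pixels if their distance is at most $2r$, and call the connected components *clusters*. Let $G(n)$ be the cluster containing $n$, with $G(n)=\varnothing$ if $n$ is rigid.

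**Lemma 3.2.** For all $m\ge1$, we have $\mathbb P(|G(n)|\ge m)\le\exp(-cm)$.

*Proof.* Put $\ell=2(R+r)$, so that $D=(\ell+1)^d$. Pixels at pairwise distances greater than $\ell$ are loose independently.

Suppose $|G(n)|\ge m$. Choose a maximal subset of $G(n)$ that contains $n$ and has pairwise distances greater than $\ell$. It has at least $j=\lceil m/(2\ell+1)^d\rceil$ elements. It is connected in the graph that joins pixels at distance at most $3\ell$. It therefore has a connected subset of exactly $j$ elements containing $n$.

This graph has degree at most $6^dD$. Traversing a spanning tree shows that it has at most $(6^dD)^{2j}$ connected sets of size $j$ containing $n$. The probability in question is thus at most $(6^dD)^{2j}(2D^{-3})^j\le2^{-j}$. ∎

The next error bound underlies all the upper estimates. The exceptional set $E$ is needed only in Section 3.2.

**Proposition 3.1.** Let $E\subseteq\mathbb T_N$ be deterministic, and let $m$ be an integer with $1\le m\le N/(4r)$. There is a set $U$, determined by $Z$, $E$ and $m$, such that
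$$\mathbb E|U|\le K\big(N^d\exp(-cm)+|E|\big) \tag{6}$$
and every $e:\mathbb T_N\to[-1,1]$ with $e\ge0$ on $Z\setminus E$ satisfies
$$\|e\|^2\le\frac{K}{\varphi(m)}\|Fe\|^2+|U|. \tag{7}$$

*Proof.* If $N\le2(R+r)$, take $U=\mathbb T_N$. Otherwise, declare all pixels of $E^+=E+B_{R+r}$ to be loose as well, and form the clusters again. Let $U$ be the union of the new clusters that have more than $m$ elements.

A new cluster that avoids $E^+$ is an old cluster. The other new clusters are contained in the union of $E^+$ and the old clusters $G(n)$ with $n\in E^++B_{2r}$. By Lemma 3.2, this union has expected size at most $K|E|$. Applying Lemma 3.2 also to the old clusters gives (6).

Let $n$ be one of the remaining rigid pixels. Its cube $n+B_{R+r}$ avoids $E$. By Lemma 2.1 and the definition of rigidity,
$$e(n)^2\le K\sum_{n'\in n+B_R}(Fe)(n')^2. \tag{8}$$
The constant is uniform, because $Z$ has only finitely many possible configurations in a cube of this size.

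Write $e=e'+e''$, where $e'$ is supported on the rigid pixels and $e''$ on the loose ones. Summing (8) gives $\|e'\|\le K\|Fe\|$, and hence $\|Fe''\|\le K\|Fe\|$. Distinct clusters are more than $2r$ apart, so the functions $F(e\mathbf 1_G)$ have disjoint supports. Consequently
$$\sum_G\|F(e\mathbf 1_G)\|^2=\|Fe''\|^2\le K\|Fe\|^2.$$

If $|G|\le N/(4r)$, then $G+B_r$ lies in a cube of side at most $N$. We may therefore regard $e\mathbf 1_G$ as a function on $\mathbb Z^d$, and obtain
$$\varphi(|G|)\,\|e\mathbf 1_G\|^2\le\|F(e\mathbf 1_G)\|^2. \tag{9}$$
Sum (9) over the clusters with $|G|\le m$, add the estimate for $e'$, and use $|e|\le1$ on $U$. This proves (7). ∎

Under (C2), the proposition applies with $E=\varnothing$ to $e=x-x^*$, simultaneously for all $x\in C$.

**Theorem 3.1.** *Assume (C1) and (C2), and let $a$ satisfy (3).*

*(i) For all sufficiently large $N$, with probability at least $1-1/N$,*
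$$\|x-x^*\|\le K(\log N)^a\,\|Fx-y\|\quad\text{for all }x\in C.$$

*(ii) For every $N$ and every $\delta\ge0$,*
$$\mathbb E\sup\big\{N^{-d}\|x-x^*\|^2: x\in C,\ \|Fx-y\|_\infty\le\delta\big\}\le K\delta^2+K\exp(-cN).$$

*Proof.* For (i), take $m=\lceil K_1\log N\rceil$ with $K_1$ large. Then (6) gives $\mathbb P(U\ne\varnothing)\le1/N$, and the claim follows from (7) and (3).

For (ii), we may assume $N>2(R+r)$. Decompose $e=x-x^*$ as in the preceding proof. By (8), $\|e'\|_\infty\le K\delta$, so $\|Fe''\|_\infty\le K\delta$. Hence $\|F(e\mathbf 1_G)\|^2\le K\delta^2|G|$ for every cluster. From (9) and (3) we obtain
$$\|e\|^2\le K\delta^2\sum_n\big(1+|G(n)|^{2a}\big)+\big|\{n:|G(n)|>N/(4r)\}\big|.$$
The right-hand side does not depend on $x$, and Lemma 3.2 bounds its expectation. ∎

For comparison, suppose that $\kappa$ is singular and all pixels of $x^*$ lie in $[1/4,3/4]$. Then $\frac14\cos(\xi\cdot n)$ can be added to $x^*$, where $\xi$ is a grid frequency nearest to a zero of $\hat\kappa$. For every fixed $\delta>0$, the supremum in (ii) is then at least $1/32$ once $N$ is large.

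We measure the restoration error by
$$\mathcal E_k=N^{-d}\,\mathbb E\|x^k-x^*\|^2.$$

**Theorem 3.2.** *Under Assumption 3.1, the following estimates hold for all $N,k\ge1$.*

*(i) The iterates of (CQ) satisfy $\mathcal E_k\le K\exp\big(-c\min\{\Lambda(k),N\}\big)$.*

*(ii) The iterates of Algorithm 3.1 satisfy $\mathcal E_k\le K\exp\big(-c\min\{k^{1/(a+1)},N\}\big)$.*

*Proof.* (i) For later use, we assume only that $x^*$ vanishes on $Z\setminus E$. Put $e^k=x^k-x^*$. The nonexpansiveness of $P_C$, condition (C3) and estimate (7) give
$$\|e^{k+1}\|^2\le\|e^k\|^2-\varepsilon^2\|Fe^k\|^2\le\|e^k\|^2-c\varphi(m)\big(\|e^k\|^2-|U|\big),$$
where we may take $c\le1$. Therefore
$$\|e^k\|^2\le N^d\exp(-ck\varphi(m))+|U|.$$
Choose $m=\lfloor\min\{\Lambda(k)/2,\,N/(4r)\}\rfloor$. If $m\ge1$, then $k\varphi(m)\ge\Lambda(k)-m\ge\Lambda(k)/2$, and (6) yields
$$\mathbb E\|e^k\|^2\le KN^d\exp\big(-c\min\{\Lambda(k),N\}\big)+K|E|. \tag{10}$$
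If $m=0$, then (10) follows from $\|e^k\|^2\le N^d$. Taking $E=\varnothing$ proves (i).

(ii) Let $J$ be the number of blocks completed in the first $k$ steps, so that $J\ge ck^{1/(a+1)}$. Let $d_j$ be the squared error at the end of block $j$. By (2), (3) and (7),
$$d_j\le K(m/j)^{2a}d_{j-1}+|U|.$$
Choose $m=\lfloor\min\{c_1J,\,N/(4r)\}\rfloor$, where $K(2c_1)^{2a}\le1/2$. The case $m=0$ is again trivial. Otherwise $d_j\le d_{j-1}/2+|U|$ for $j>J/2$, and so
$$d_J\le2^{-J/2}N^d+2|U|.$$
By (2), the squared error in the unfinished block is at most $d_J$. Taking expectations and using (6) completes the proof. ∎

### 3.2. Sharpness of the rate

For lower bounds we use a specific image model. It satisfies (C1) and (C2).

**Assumption 3.2.** The pixels of $x^*$ are independent. Each is $0$ with probability $p\in(0,1)$ and is otherwise uniform on $[0,1]$. Moreover, $y=Fx^*$, $x^0=0$ and $N>4rk$.

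The next lemma is deterministic. It says that once the error has decayed slowly over one time interval, it cannot later decay much faster. The proof adapts the monotonicity of the Rayleigh quotient in the power method.

**Lemma 3.3.** Let $x^*,x^0\in C$ and $y=Fx^*$. Run (CQ) with a constant step $\gamma\in(0,1]$, and put $e^k=x^k-x^*$. Suppose that every nonzero pixel of $x^*$ lies in $[\rho,1-\rho]$, where $0<\rho\le1/2$. If $s\ge1$ is an integer and $\|e^{2s}\|^2\ge\vartheta\|e^s\|^2>0$, then
$$\|e^k\|\ge\tfrac12\min\{\rho,\|e^{2s}\|\}\,\vartheta^{k/s}\quad\text{for all }k\ge0.$$

*Proof.* Put $T=I-\gamma F^*F$ and $S=C-x^*$. Then $0\le T\le I$, $0\in S$ and $e^{k+1}=P_STe^k$. For a nonzero $e\in S$, write
$$e^+=P_STe,\qquad q(e)=\frac{\langle Te,e\rangle}{\|e\|^2},\qquad b=\frac{\|e^+\|}{\|e\|}.$$
We have $\|e^+\|^2\le\|Te\|^2\le\langle Te,e\rangle$. We also have $\|e-e^+\|\le\|(I-T)e\|\le\sqrt{1-q(e)}\,\|e\|$. Hence
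$$q(e)/2\le b\le\sqrt{q(e)}\le1. \tag{11}$$

The point $be$ belongs to $S$, has the same norm as $e^+$, and is no closer to $Te$. Thus
$$\langle Te,e^+\rangle\ge b\langle Te,e\rangle. \tag{12}$$
Suppose $e^+\neq0$. The Cauchy–Schwarz inequality for the form $\langle T\cdot,\cdot\rangle$, together with (12), gives $q(e^+)\ge q(e)$.

If in addition $\|e\|\le\rho$, the projection only replaces the negative entries of $Te$ at black pixels by zero. In that case $\langle Te,e^+\rangle=\|e^+\|^2$, and (12) gives
$$b\ge q(e). \tag{13}$$

By (11), the norms $\|e^j\|$ are nonincreasing, so $\vartheta\le1$ and the claim holds for $k\le2s$. By (11) and the monotonicity of $q$, we have $\vartheta\le q(e^{2s})^s$. Inductively, $e^j\ne0$ and $q(e^j)\ge\vartheta^{1/s}$ for all $j\ge2s$.

The claim is clear while $\|e^j\|>\rho$. Apply (11) to the step, if there is one, at which the norm first drops to $\rho$ or below. Apply (13) to all steps that start from norm at most $\rho$. This gives the stated bound. ∎

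**Theorem 3.3.** *Let Assumption 3.2 hold, and run (CQ) with a constant step $\gamma\in(0,1]$.*

*(i) If $\kappa$ is singular, then for $k\ge2$,*
$$\exp\big(-K\Lambda(k)\log k\big)\le\mathcal E_k\le K\exp\big(-c\Lambda(k)\big).$$

*(ii) If $\kappa$ has index $a$, then for $k\ge1$,*
$$\exp\big(-Kk^{1/(2a+1)}\big)\le\mathcal E_k\le K\exp\big(-ck^{1/(2a+1)}\big).$$

*Proof.* Since $\Lambda(k)\le k+1\le N$, the upper bounds follow from Theorem 3.2 and Lemma 2.4.

The value $x^k(n)$ depends only on the pixels of $x^*$ within distance $2rk$ of $n$. Hence $\mathcal E_k$ is the same for all $N>4rk$. It is also nonincreasing in $k$. It therefore suffices to prove the lower bounds for large $k$ and $N=4rk+1$.

*Two images with nearly equal data.* Let $v:\mathbb T_N\to\mathbb R$ have support $E$ and satisfy
$$\|v\|_\infty\le\tfrac14,\qquad \|v\|\ge c,\qquad 0<\omega:=\frac{\|Fv\|^2}{\|v\|^2}\le\tfrac18.$$
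Put $s=\lfloor1/(8\omega)\rfloor$. Let $X$ be a random image that follows Assumption 3.2 outside $E$ and has independent pixels uniform on $[1/4,3/4]$ in $E$. Put $\tilde X=X+v$.

The laws of $X$ and $\tilde X$ have densities at most $(2/(1-p))^{|E|}$ with respect to the law of $x^*$. Denote the corresponding iterates by $x^j,\tilde x^j$ and the errors by $e^j,\tilde e^j$. Then
$$\mathcal E_k\ge\frac1{2N^d}\Big(\frac{1-p}2\Big)^{|E|}\,\mathbb E\big(\|e^k\|^2+\|\tilde e^k\|^2\big). \tag{14}$$

The differences $u^j=\tilde x^j-x^j$ satisfy $u^0=0$ and
$$\|u^{j+1}\|^2\le\|u^j-\gamma F^*(Fu^j-Fv)\|^2\le\|u^j\|^2-\gamma\|Fu^j\|^2+\gamma\|Fv\|^2.$$
Thus $\|u^{2s}\|\le\|v\|/2$. Since $\tilde e^{2s}-e^{2s}=u^{2s}-v$, at least one of $\|e^{2s}\|$ and $\|\tilde e^{2s}\|$ is at least $\|v\|/4$.

*Persistence of the error.* Put $\rho=1/(32N^d)$. With probability at least $3/4$, all nonzero pixels of both images lie in $[\rho,1-\rho]$. Suppose that $M$ is a number for which
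$$\mathbb P\big(\|e^s\|^2\le M\text{ and }\|\tilde e^s\|^2\le M\big)\ge\tfrac34. \tag{15}$$
Then, with probability at least $1/2$, Lemma 3.3 applies to one of the two images with $\vartheta=\|v\|^2/(16M)$. Substituting its conclusion into (14) gives
$$-\log\mathcal E_k\le K\Big(|E|+\log k+k\omega\log\frac{16M}{\|v\|^2}\Big). \tag{16}$$

*Proof of (i).* Let $m$ attain the minimum defining $\Lambda(k)$. Since $\Lambda(k)=o(k)$, we have $m=o(k)$ and $\varphi(m)\to0$. Choose $v$ on $\mathbb Z^d$ with at most $m$ nonzero entries and $\omega\le2\varphi(m)$.

Split its support into components by joining pixels at distance at most $2r$. Both $\|v\|^2$ and $\|\kappa*v\|^2$ are additive over these components, so we may keep just one of them. The support then has diameter at most $2rm$, and $v$ transfers to $\mathbb T_N$ for large $k$ with both norms unchanged.

Normalize so that $\|v\|_\infty=1/4$. Condition (15) holds with $M=N^d$, and (16) gives $-\log\mathcal E_k\le K\Lambda(k)\log k$.

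*Proof of (ii).* Take $m=\lceil k^{1/(2a+1)}\rceil$, and let $v$ be one quarter of the function in (4). It transfers to $\mathbb T_N$ for large $k$, and
$$|E|\le Km,\qquad \omega\le Km^{-2a},\qquad s\ge cm^{2a}.$$
Both $X$ and $\tilde X$ vanish on $Z\setminus E$ for a set $Z$ as in (C1). Since $s$ is at least a constant times a positive power of $k$, estimate (10) and Lemma 2.4 give
$$\mathbb E\|e^s\|^2+\mathbb E\|\tilde e^s\|^2\le Km.$$
By Markov's inequality, (15) holds with $M=Km$. As $\|v\|^2\ge cm$, the last logarithm in (16) is bounded. Hence
$$-\log\mathcal E_k\le K(m+\log k+km^{-2a})\le Kk^{1/(2a+1)}.$$
∎

Without black pixels, no local method can converge faster than polynomially.

**Proposition 3.2.** Let $\kappa$ be singular, and let the pixels of $x^*$ be independent and uniform on $[0,1]$. Let $j\ge1$ and $N>2(j+r)$. If each value $\bar x(n)$ is a measurable function of the restriction of $Fx^*$ to $n+B_j$, then
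$$N^{-d}\,\mathbb E\|\bar x-x^*\|^2\ge cj^{-2d}.$$

*Proof.* It suffices to consider the pixel $0$. Choose $\xi$ with $\hat\kappa(\xi)=0$, and put $\delta=1/(2|B_{j+r}|)$. Let $v(n)=\delta\cos(\xi\cdot n)$ on $B_{j+r}$ and $v=0$ elsewhere. Then $Fv=0$ on $B_j$.

With probability at least $1/2$, the image $x^*+v$ lies in $C$. The images $x^*$ and $x^*+v$ then give the same value of $\bar x(0)$, so their squared errors at $0$ sum to at least $\delta^2/2$. Translation by $v$ preserves Lebesgue measure. The mean squared error at $0$ is therefore at least $\delta^2/8$. ∎

From $x^0=0$, both (CQ) with a constant step and Algorithm 3.1 have this form after $k$ steps, with $j=2rk-r$.

### 3.3. Application to image restoration problems

We now take $d=2$ and compute the index. Call a kernel *nondegenerate* if $\kappa(-n)=\kappa(n)$, the zero set $\Sigma$ of the real function $\hat\kappa$ is nonempty, and $\nabla\hat\kappa\ne0$ on $\Sigma$.

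For $\xi\in\Sigma$ with unit tangent $\tau$, consider the order of vanishing of $w\mapsto\hat\kappa(\xi+w\tau)$ at $w=0$. Let $h\in\{2,3,\dots,\infty\}$ be the largest such order. It is attained, by upper semicontinuity and compactness.

**Proposition 3.3.**

(i) Let $\kappa(n)=\kappa_1(n_1)\kappa_2(n_2)$ be singular, and suppose that all real zeros of $\hat\kappa_1$ and $\hat\kappa_2$ are simple. Then $\kappa$ has index $1$.

(ii) A nondegenerate kernel has index $a=h/(h+1)$, where $a=1$ if $h=\infty$.

*Proof. Estimate (3) in case (i).* Regard $\kappa_i$ as a Laurent polynomial and expand its reciprocal in partial fractions. Each pole on the unit circle is simple and contributes a bounded one-sided sequence. The remaining part is analytic near the circle and has bounded Laurent coefficients. Thus there is a bounded sequence $g_i$ with $\kappa_i*g_i=\mathbf 1_{\{0\}}$.

If $|\operatorname{supp}v|\le m$, then $v=(g_1\otimes g_2)*(\kappa*v)$, and $\kappa*v$ has at most $Km$ nonzero entries. Hence
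$$\|v\|\le\sqrt m\,\|v\|_\infty\le K\sqrt m\,\|\kappa*v\|_1\le Km\|\kappa*v\|.$$

*Estimate (3) in case (ii).* For small $|t|$, let $\sigma_t$ be arc length on $\{\hat\kappa=t\}$ divided by $|\nabla\hat\kappa|$. We claim that, if $|\operatorname{supp}v|\le m$,
$$\int|\hat v|^2\,d\sigma_t\le Km^a\|v\|^2. \tag{17}$$
For $h=\infty$, this follows from $|\hat v|^2\le m\|v\|^2$.

Let $h<\infty$. In tangent and normal coordinates near a point of $\Sigma$, the level curves are graphs of functions $g(\cdot,t)$. These satisfy $|g'|\le1/2$ and $|g^{(j)}|\ge c$ for some $2\le j\le h$. Use a finite partition of unity. Integrate by parts when the tangential component of $n$ is the larger one, and apply van der Corput's lemma [15, Chapter VIII] otherwise. This gives
$$|\hat\sigma_t(n)|\le K|n|^{-1/h},$$
uniformly in $t$.

Choose a smooth function $\chi:\mathbb R\to[0,1]$ that equals $1$ on $[-2,2]$ and vanishes outside $[-3,3]$. For $L\ge1$, split the sum
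$$\int|\hat v|^2\,d\sigma_t=\sum_{n,n'}v(n)v(n')\hat\sigma_t(n-n')$$
by inserting $\chi(|n-n'|/L)$ and its complement, with $|\cdot|$ the Euclidean length.

The distant part is at most $KL^{-1/h}\|v\|_1^2\le KL^{-1/h}m\|v\|^2$. The near part is a Fourier multiplier form whose symbol is $\sigma_t$ convolved with a function bounded by $KL^2(1+L|\xi|)^{-3}$. A disc of radius $b$ has $\sigma_t$-measure at most $Kb$, so this symbol is bounded by $KL$. Taking $L=m^a$ proves (17).

By the coarea formula and (17), the set $\{|\hat\kappa|\le cm^{-a}\}$ carries at most half of $\int|\hat v|^2$ when $c$ is small. This proves (3).

*The test functions (4).* In case (i), and in case (ii) with $h=\infty$, the function $\hat\kappa$ vanishes on a line $\xi_0+\mathbb R\tau$. For finite $h$, choose a point $\xi_0\in\Sigma$ of order $h$, with unit tangent $\tau$. Let $\nu$ be a unit normal to $\tau$. For all real $u$ and $w$,
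$$|\hat\kappa(\xi_0+u\nu+w\tau)|\le K(|u|+|w|^h), \tag{18}$$
where the last term is omitted in the case of a line. Put
$$V(n)=\exp(i\xi_0\cdot n)\,\chi(m^{-a}\,n\cdot\nu)\,\chi(m^{a-1}\,n\cdot\tau).$$
Then $|V|\le1$, the support of $V$ has at most $Km$ points and lies in $[-Km,Km]^2$, and $|V|=1$ at $cm$ or more points.

Apply Fourier inversion to both factors $\chi$ and use (18). Since $(1-a)h=a$ for finite $h$, we get $\|\kappa*V\|_\infty\le Km^{-a}$. Hence $\|\kappa*V\|^2\le Km^{1-2a}$. The real or the imaginary part of $V$ satisfies (4). ∎

The blur in [4] is a product kernel with both factors proportional to $\exp(-j^2/32)$ for $|j|\le4$. The transfer function of each factor is a positive multiple of
$$g(\theta)=1+2\sum_{j=1}^4\exp(-j^2/32)\cos j\theta.$$
At $\theta=0,\ \pi/3,\ \pi/2,\ 3\pi/4,\ \pi$, its values to two decimals are
$$7.43,\quad -1.03,\quad 0.45,\quad -0.52,\quad 0.53.$$
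Thus $g$ has eight distinct zeros per period. Since $g$ has degree four, they are all simple, and the kernel has index $1$. Uniform rectangular blurs with more than one pixel, including horizontal motion blurs, also have index $1$.

The average over a pixel and its four neighbors has $\hat\kappa=(1+2\cos\xi_1+2\cos\xi_2)/5$, whose gradient does not vanish on $\Sigma$. The curvature of $\Sigma$ is a nonzero multiple of $(\cos\xi_1+\cos\xi_2)(1-\cos\xi_1\cos\xi_2)$, which does not vanish on $\Sigma$ either. Hence $h=2$ and the index is $2/3$.

Under Assumption 3.2, define
$$\mathrm{SNR}_k=10\log_{10}\frac{\mathbb E\|x^*\|^2}{\mathbb E\|x^k-x^*\|^2}=10\log_{10}\frac{1-p}{3\,\mathcal E_k}.$$
For the two methods below, the errors at distant pixels are independent. By the law of large numbers, $\mathrm{SNR}_k$ is therefore the limit in probability, as $N\to\infty$, of the ratio reported in [4]. Theorems 3.2 and 3.3 and Proposition 3.2 now give the following result.

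**Corollary 3.1.** *Consider the periodic $9\times9$ Gaussian blur with standard deviation $4$ under Assumption 3.2. For all sufficiently large $k$, (CQ) with a constant step $\gamma\in(0,1]$ satisfies*
$$ck^{1/3}\le\mathrm{SNR}_k\le Kk^{1/3},$$
*whereas Algorithm 3.1 with $a=1$ satisfies*
$$\mathrm{SNR}_k\ge ck^{1/2}.$$
*If $p=0$ instead, both methods satisfy $\mathrm{SNR}_k\le K\log k$.*

Table 1 lists the corresponding conclusions for the other kernels. In each row, Algorithm 3.1 is run with $a$ equal to the index.

**Table 1.** *Proved growth of $\mathrm{SNR}_k$, in decibels, in the independent-pixel model*

| Kernel | Index | (CQ), $p>0$: exact order | Algorithm 3.1, $p>0$: at least | Both methods, $p=0$ |
|---|---|---|---|---|
| Gaussian of [4], uniform, horizontal motion | $1$ | $k^{1/3}$ | $k^{1/2}$ | $O(\log k)$ |
| Five-point average | $2/3$ | $k^{3/7}$ | $k^{3/5}$ | $O(\log k)$ |
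| Nondegenerate, $h<\infty$ | $\frac h{h+1}$ | $k^{(h+1)/(3h+1)}$ | $k^{(h+1)/(2h+1)}$ | $O(\log k)$ |

**Remark 3.2.** The term $\alpha_kA$ in (1) generally prevents rates of this kind. In the experiment of [4], $A=0.015I$, $\alpha_k=1/(k+1)$, and the inertial terms are $o(\alpha_k)$. Fix $N$, and suppose that the restrictions of $x^*$ and $F^*Fx^*$ to the set $\{0<x^*<1\}$ are linearly independent. Then the error of (1) is not $o(1/k)$.

Otherwise we would have $(w^k-x^*)/\alpha_k\to-0.015x^*$. On the set $\{0<x^*<1\}$, the term $w^k-P_Cw^k$ would vanish for large $k$. The second line of (1), divided by $\alpha_k$, would then force the two restrictions to be linearly dependent.

## 4. Conclusion

For periodic blurs with nonnegative, finitely supported kernels, any positive density of independently placed black pixels makes the box constraint an effective stabilizer. Up to a term exponentially small in the side length, the restoration problem becomes Lipschitz stable in mean square under bounded data errors, and the CQ algorithm converges stretched-exponentially for exact data. In the independent-pixel model with the Gaussian blur of [4], restarted inertia raises the growth of the SNR from exact order $k^{1/3}$ to at least order $k^{1/2}$.

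The constants are not explicit, and we do not claim that the photographs used in [4] satisfy our hypothesis. The lower bound concerns constant steps only. It remains open whether self-adaptive steps improve the exponent, and whether the inertial exponent $1/(a+1)$ is optimal.
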